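# A Polylogarithmic-Competitive Algorithm for the Buy-at-Bulk $k$-Server Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $k$-server problem with economies of scale. Moving $f$ servers together over a distance $d$ costs $g(f)\cdot d$, where $g$ is nondecreasing and subadditive, and a request may ask for several servers at several points. Linear $g$ contains the $k$-server problem. Constant $g$ on a star contains generalized caching with integer page sizes. We prove that, for every such $g$ and every $n$-point metric of aspect ratio $\Delta$, there is a randomized algorithm that is $\mathrm{polylog}(nk\Delta)$-competitive against an oblivious adversary. It uses no extra servers. The algorithm is obtained through the minimax theorem, and we do not bound its running time. The main ingredient is a stable decomposition of the servers spared by an offline solution into nested bundles, which can be sampled online.

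## 1 Introduction

Weighted paging has two classical extensions. The $k$-server problem adds geometry: cache slots become servers that travel in a metric space. Generalized caching adds sizes: a page occupies many slots, and one payment fills all of them. Both extensions admit polylogarithmic competitive ratios, by rather different methods. We study a problem that has both features.

The *buy-at-bulk $k$-server problem* is defined as follows. There are $k$ identical servers in a metric space on $n\ge2$ points, with nonzero distances between $1$ and $\Delta$. We are also given a nondecreasing function $g:\{1,\dots,k\}\to(0,\infty)$ with $g(a+b)\le g(a)+g(b)$ whenever $a+b\le k$. A *shipment* moves $f$ servers from a point $p$ to a point $q$ at cost $g(f)\,d(p,q)$. The request at time $t$ is a nonnegative integer vector $r_t$ with $\sum_p r_t(p)\le k$. The algorithm responds with a sequence of shipments, after which every point $p$ must hold at least $r_t(p)$ servers. It is $c$-competitive if, on every fixed request sequence, its expected cost is at most $c$ times the offline optimum, plus a constant independent of the sequence.

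Several models are special cases.

- *Vehicles.* If $g(f)=\lceil f/u\rceil$, we pay for the loaded trips of vehicles of capacity $u$. The case $u=1$, with requests for a single server, is the $k$-server problem.
- *Fixed charges.* If $g\equiv1$ on a network, each step buys a set of links and redistributes the servers freely within its components. This models a shared quota, where one message can transfer any amount.
- *Caching.* Take $g\equiv 1$ on a star with page $p$ at distance $c_p$ from the center, and let a request for $p$ ask for $w_p$ servers there. The pages holding at least $w_p$ servers form a legal cache. Conversely, any cache schedule can be carried out by paying $c_p$ per fetch and per eviction. Up to a factor of two, this is generalized caching with integer sizes. The model also lets the size of a page vary between requests.

### 1.1 Previous Work

Bansal, Buchbinder and Naor gave an $O(\log k)$-competitive algorithm for weighted paging [5]. They then obtained $O(\log^2k)$ for generalized caching [6], using the knapsack cover inequalities of Carr et al. [11]. Adamaszek et al. [1] improved this to $O(\log k)$. In our terms, these results concern a star with one fixed demand size per leaf.

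For the $k$-server problem, the first ratio polylogarithmic in $n$ and $k$ is due to Bansal et al. [4], and it was improved by Bubeck et al. [10]. A recent preprint of OpenAI [17] gives $O(\log^2k)$ on every metric, matching the lower bound of [8]. Gupta et al. [15] obtained $\mathrm{polylog}(n\Delta)$ for requests with time windows. In all these works the cost is linear in the number of servers moved.

Awerbuch and Azar [3] used tree embeddings for buy-at-bulk network design. There the endpoints of each demand are prescribed and purchased capacity is permanent. Afek et al. [2] bounded the communication needed to distribute a consumable resource in a network. Davis, Edmonds and Impagliazzo [12] studied what is, in our terms, $g\equiv1$ on a uniform star. They obtained a logarithmic ratio when the online algorithm has a constant factor more servers.

We know of no earlier work on the problem in general metrics. Ignoring the economies of scale can lose a factor of $k$. Treating the problem as a metrical task system [9] gives $O(\log^2\binom{n+k-1}{k})$. Both bounds are polynomial in $k$ when $n\ge k$.

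### 1.2 Results and techniques

We prove the following result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $k$, every nondecreasing subadditive $g$, and every $n$-point metric of aspect ratio $\Delta$, the buy-at-bulk $k$-server problem has a randomized algorithm that is $(\log_2(2nk\Delta))^C$-competitive against an oblivious adversary.*

The exponent is large, and for caching and linear costs the specialized bounds above are better. We make no claim about running time.

A dependence on $k$ is needed even on two points. Take $g\equiv1$. A request can confine the number of servers at the first point to any interval. The adversary draws a random number with $\lfloor\log_2(k+1)\rfloor$ bits and reveals them one at a time, most significant first. Each bit forces a move with probability at least $1/2$, while the optimum moves once. Repeating this gives a lower bound of $\Omega(\log k)$. So when $n$ and $\Delta$ are polynomial in $k$, Theorem 1 is optimal up to the exponent.

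**The Posterior View.** We embed the metric in a tree and assume, by minimax, that the input distribution is known. The algorithm then knows the conditional distribution of the optimum's state given the requests so far. This approach appears in Kesselheim et al. [16] and in [17]. The latter also uses lazy estimates of posterior probabilities, and convex functions of subtree counts whose parameters vary along the tree. Lemma 3 and the quantities $F_v$ in Section 4 are variants of these ideas.

**Common and Rare Events.** For each subtree we choose a baseline number of servers and ask how many of them the optimum does without. Savings that occur with noticeable probability are replaced by their mean. We cannot afford this for rare savings, since every adjustment of a mean pays a fixed charge. Rare savings are therefore sampled, at a boosted rate. To prove feasibility we truncate amounts at the size of the local imbalance, in the spirit of the knapsack cover inequalities of [6, 11].

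**Nested Bundles.** The main difficulty is to carry the sampled savings up the tree. They must travel together, no location may be overdrawn, and even a constant factor lost at every level is too much. We classify spare servers by their price per unit and pack them into nested bundles. The contents of a bundle cost little more than the bundle itself, and cheap moves of the optimum change the packing cheaply. Bundles are sampled from the top down as in Garg et al. [14], conditioning on the whole path to control congestion as in Bateni et al. [7].

## 2 Preliminaries

Let $L=\lceil\log_2(2nk\Delta)\rceil$ and $\beta=2^{1/L}$. We write $a\lesssim b$ for $a\le L^{O(1)}b$. When a lemma has hypotheses of this form, the exponents in its conclusion depend only on those in its hypotheses. We write $\partial X=X(t)-X(t-1)$, and $\mathrm{clip}(a;b,c)$ for the point of $[b,c]$ nearest to $a$. For nonzero nonnegative vectors, the triangle inequality gives

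$$\left\|\frac{a}{\|a\|_1}-\frac{b}{\|b\|_1}\right\|_1\le\frac{2\|a-b\|_1}{\max(\|a\|_1,\|b\|_1)}.\tag{1}$$

**Smoothing the Cost.** Normalize $g(1)=1$. For real $f>0$ let
$$g^*(f)=\min_{1\le i\le k}g(i)\max(1,f/i),\qquad G(f)=g^*(\min(f,k))^{1-1/L},$$
and put $G(0)=0$. Since $g(f)\le\lceil f/i\rceil g(i)$, we have $g/4\le G\le g$ on $\{1,\dots,k\}$. On $(0,\infty)$ the function $G$ is continuous and nondecreasing, takes values in $[1,k]$, and equals $1$ on $(0,1]$. Moreover, $G(f)/f^{1-1/L}$ is nonincreasing. In particular, $G$ is subadditive and $G(\lceil f\rceil)\le2G(f)$.

**Reduction to a Tree.** By [13], the points are the leaves of a random rooted tree whose distances dominate $d$ and have expected stretch $O(\log n)$. All leaves have the same depth $O(L)$, and the edge lengths from a leaf upward are $2,4,8,\dots$. Replace each edge of length $2^i$ by a path with lengths $\beta^{(i-1)L+1},\dots,\beta^{iL}$. The expected stretch is now $O(L^2)$. Leaves have level $1$, the root has level $h=O(L^2)$, and the edge above a node $v$ of level $\ell$ has length $\beta^\ell$. Put $G_v=\beta^\ell G$, and write $x\prec v$ if $x$ is a child of $v$.

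We describe a configuration by the number $X_v$ of servers in each subtree, allowing servers to wait at internal nodes. Set $r_t(v)=0$ at internal nodes and $r_0=0$. A real vector $X$ is *feasible* at time $t$ if

$$X_{\rm root}=k,\qquad X_v\ge r_t(v)+\sum_{x\prec v}X_x\quad\text{for all }v.\tag{2}$$

For any sequence of vectors, let
$$\mathrm{move}(X)=\sum_{t\ge1}\sum_{v\ne\rm root}G_v(|\partial X_v|).$$

By subadditivity, an optimal solution in the metric induces a feasible integral sequence whose movement, averaged over the tree, is $O(L^2)$ times its cost.

Conversely, let $X$ be a feasible real sequence. Rounding every coordinate down preserves (2) and at most doubles the movement. An integral step needs one shipment of $|\partial X_v|$ servers across each edge with $\partial X_v\neq0$. We first do the upward shipments from the bottom up, and then the downward ones from the top down. Representing each node by a leaf below it realizes these shipments in the metric, at a further loss of $O(L)$.

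**Known Input Distributions.** Fix the tree. The rest of the paper proves the following.

**Theorem 2.** *Fix a horizon $T$ and a distribution on request sequences of length $T$. For each sequence fix a feasible integral solution $N(0),\dots,N(T)$, with a common initial state $N(0)$. There is a randomized online algorithm, depending on these data, that maintains feasible real vectors $X(0),\dots,X(T)$ with $\mathbb E\,\mathrm{move}(X)\lesssim\mathbb E\,\mathrm{move}(N)$.*

*Proof.* (Theorem 1) Let $N$ minimize the movement on the tree. For fixed $T$ there are finitely many request sequences and deterministic integral algorithms. Consider the game with payoff $\mathrm{move}(\text{algorithm})-c\cdot\mathrm{move}(N)$. By Theorem 2, for a suitable $c\lesssim1$ its value is at most the largest cost of one reconfiguration, which pays for reaching $\lfloor X(0)\rfloor$. The minimax theorem gives one randomized algorithm with this guarantee for all sequences of length $T$. Repeating the last request extends the guarantee to shorter sequences.

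Now let $T\to\infty$ along a subsequence on which the probability of every finite response to every finite request sequence converges. The limits define an online algorithm with the same guarantee on all finite sequences. The reduction to a tree completes the proof. □

We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the first $t$ requests. The algorithm has two random stages. In the second stage we also condition on all random bits of the first. These bits are independent of the input, so they do not change the conditional law of $N$. A process is *observable* if its value at time $t$ is determined by this information. A *hidden process* may depend on the whole input, but its value at time $0$ must be observable. For a hidden process $y$, put $\bar y(t)=\mathbb E_t\,y(t)$.

**Why the Mean Fails.** The vector $\bar N(t)$ is feasible, but it can be very expensive. Take $g\equiv1$ on a uniform star with $k+1$ leaves, and request one server at each of $k$ random distinct leaves in turn. A solution that vacates the remaining leaf at the start pays $O(1)$. Its mean changes at every unrequested leaf after every request, and so pays $\Omega(k^2)$.

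## 3 Sampling from the Posterior Online

We first show that a posterior probability can be followed with little movement.

**Lemma 3.** *Let $y(t)\in[0,1]$ be a hidden process and let $0<\varepsilon,\eta\le1/4$. There is an observable process $z\ge0$ such that $(1-\varepsilon)\bar y-2\eta\le z\le(1+\varepsilon)\bar y$, such that $z>0$ implies $\bar y\ge\eta/2$, and such that*
$$\mathbb E\sum_t\big(|\partial z|+\varepsilon\eta\cdot\mathbf 1[\partial z\ne0]\big)\le O\big(\varepsilon^{-1}\log(1/\eta)\big)\cdot\mathbb E\sum_t|\partial y|.$$

*Proof.* Start with $u(0)=\bar y(0)$. Reset $u$ to $\bar y(t)$ whenever $|\bar y(t)-u(t-1)|>\varepsilon(\bar y(t)+\eta)$, and otherwise leave it unchanged. Then $z=(u-\eta)^+$ satisfies the pointwise claims. Each reset moves $u$ by more than $\varepsilon\eta$, so it suffices to bound the variation of $u$.

Let $\phi(a)=(a+\eta)\ln(a+\eta)$ and $B(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)\ge0$. As $\phi''(a)=1/(a+\eta)$, at a reset we have
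$$B(\bar y(t),u(t-1))\ge\frac{|\partial u|^2}{2(\bar y(t)+\eta+|\partial u|)}\ge\frac\varepsilon4|\partial u|.$$
Summing $B(\bar y(t),u(t-1))-B(\bar y(t-1),u(t-1))$ over $t$ therefore gives
$$\frac\varepsilon4\sum_t|\partial u|\le\phi(\bar y(T))-\phi(\bar y(0))-\sum_t\phi'(u(t-1))\,\partial\bar y.$$
Since $u(t-1)$ is known at time $t-1$, we may replace $\partial\bar y$ by $\partial y$ when taking expectations. Since $y(0)$ is observable, $\mathbb E|\bar y(T)-\bar y(0)|\le\mathbb E\sum_t|\partial y|$. The lemma follows from $|\phi'|=O(\log(1/\eta))$. □

The objects that we sample have the following form.

**Definition 4 (Choice Forest).** *A choice forest is a finite rooted forest whose nodes alternate between* choices *and* options. *Roots are choices, and every choice has at least one option as a child. A choice $c$ has a cost $\omega(c)\ge1$, which is also the cost of each of its options.*

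*A* selection *activates some roots, picks one option of every active choice, and activates all children of the picked options. Its cost is the total cost of the picked options. The distance between two selections is the total cost of the options picked by exactly one of them.*

*The forest is* tame *if:*

1. *its depth is $\lesssim1$;*
2. *the number of options of any choice and the cost of any selection are at most $2^{L^{O(1)}}$;*
3. *for every choice $c$, the options that any selection picks in the subtree of $c$ have total cost $\lesssim\omega(c)$.*

A *fractional selection* assigns $y_c\in[0,1]$ to each root, divides each $y_c$ among the options of $c$, and sets $y_c=y_o$ for each child $c$ of an option $o$. A *product law* on selections activates each root $c$ with some probability $\pi_c$ and lets each choice pick an option $o$ with some probability $p_o$, all independently.

**Lemma 5.** *Let $y(t)$ be a hidden fractional selection in a tame forest. Let $\Gamma\ge4$ and $\varepsilon,\eta\in(0,1]$, with $\Gamma,1/\varepsilon,\log(1/\eta)\lesssim1$. There are observable product laws $Q_t$ and a number $1\le\lambda\lesssim1$ with the following properties.*

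*(a) Each root has $\pi_c\ge\frac12\min(1,\Gamma\bar y_c)-\eta$. If $\bar y_c=1$, then $\pi_c=1$.*

*(b) If a choice $c$ can be active under $Q_t$, then $\bar y_c>0$. Given that $c$ is active, each option $o$ in its subtree is picked with probability at most $(1+\varepsilon)\bar y_o/\bar y_c$.*

*(c) Let $\gamma\lesssim1$ be a positive integer. Assign to each product law $Q$ a set of* good *$\gamma$-tuples of selections, such that $\gamma$ independent samples from $Q$ are good with probability at least $1-2^{-\lambda}/\gamma$. Then one can maintain online a tuple that is always good for $Q_t$, and whose members move an expected total distance $\lesssim\mathbb E\sum_t\sum_o\omega(o)|\partial y_o|$.*

*Proof.* Let $D$ bound the number of choices on a path, and let $M$ bound the number of options of a choice. Put $\varepsilon'=\varepsilon/(10D)$ and $\eta_i=\frac{\eta}{2\Gamma}\left(\frac{\varepsilon'}{4M}\right)^i$. Apply Lemma 3 with accuracy $\varepsilon'$ to every root, using $\eta_0$, and to every option of an $i$th choice on a path, using $\eta_i$. Write $z(c)$ for the sum of $z_o$ over the options of $c$. Define
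$$\pi_c=\min(1,\Gamma z_c),\qquad p_o=z_o/z(c).$$
If $z(c)=0$, keep the previous probabilities, or use arbitrary ones at time $0$. Property (a) is immediate.

We prove (b) from the top down. Suppose the $i$th choice $c$ on a path can be active. Then the estimate of its parent, or its own estimate if it is a root, is positive. So $\bar y_c\ge\eta_{i-1}/2$, and
$$z(c)\ge(1-\varepsilon')\bar y_c-2M\eta_i\ge(1-2\varepsilon')\bar y_c.$$
Hence $p_o\le(1+4\varepsilon')\bar y_o/\bar y_c$ for each option of $c$. Multiplying along a path proves (b). It also shows that $c$ is active with probability at most $8\Gamma z(c)$.

*Movement:* To maintain one sample, let every root hold an activation bit and every choice, active or not, hold an option. Update these independently, using a maximal coupling of the old and new laws. By (1), a choice with $z(c)>0$ changes its option with probability at most $\sum_o|\partial z_o|/z(c)$, where the sum is over its options. This event is independent of whether $c$ is active.

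Every difference between consecutive selections lies below a root whose bit changed or an active choice whose option changed. By tameness, the expected distance is
$$\lesssim\sum_{\text{roots }c}\omega(c)|\partial z_c|+\sum_o\omega(o)|\partial z_o|.$$
Lemma 3 gives the required bound, since $|\partial y_c|$ is at most the sum of $|\partial y_o|$ over the options of $c$.

*Repair:* Run $\gamma$ independent samples. Call a maximal interval during which no estimate changes an *epoch*. Both $Q_t$ and the tuple are constant during an epoch. If the tuple is not good, output a fixed good tuple for that epoch instead.

Let $\Omega$ be the largest distance between selections. Each boundary between epochs adds at most $2\cdot2^{-\lambda}\Omega$ to the expected movement. Choose $\lambda\lesssim1$ with $2^{-\lambda}\Omega\le\varepsilon'\eta_D$. Since $\omega\ge1$, the indicator term in Lemma 3 pays for this. Note that $\lambda$ does not depend on $\gamma$. □

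Our first application follows the distribution of each subtree count.

**Lemma 6.** *Let $0<\xi\le1$ with $1/\xi\lesssim1$. For each non-root node $v$, one can maintain online a list of $\lesssim1$ integers in $[0,k]$ whose empirical distribution function is always within $\xi$ of $\Pr_t[N_v(t)\le\cdot\,]$. Charging $G_v(f)$ for changing an entry by $f$, the expected cost is $\lesssim\mathbb E\sum_tG_v(|\partial N_v|)$.*

*Proof.* Let $2^B$ be the least power of two exceeding $k$, and let $s\in\{0,\dots,2^B-1\}$. Form a tree of choices that picks the $B+1$ bits of $N_v+s$, most significant first. A choice of bit $i$ costs $G_v(2^i)$. This forest is tame, and $N_v+s$ defines a hidden selection.

If $N_v$ changes by $f$ and $s$ is uniform, the prefix ending at bit $i$ changes with probability at most $\min(1,f/2^i)$. Also $G_v(2^i)\min(1,f/2^i)\le G_v(f)$. Hence we can fix $s$ so that the hidden selection moves an expected distance $O(L)\cdot\mathbb E\sum_tG_v(|\partial N_v|)$.

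Apply Lemma 5 with $\varepsilon=\xi/2$, $\Gamma=4$ and $\eta=1$. By (a) and (b), the law $Q_t$ is supported on possible values of $N_v+s$ and is within $\xi/2$ of their posterior law in total variation. Call a tuple good for $Q$ if it lies in the support of $Q$ and its empirical distribution function is within $\xi/2$ of that of $Q$. By Hoeffding's inequality the failure probability is $O(k)e^{-\gamma\xi^2/2}$, so (c) applies with some $\gamma\lesssim1$. Subtract $s$ from the samples. A change whose highest differing bit is $i$ costs at most $2G_v(2^i)$, which is at most the distance between the two selections. □

## 4 Computing a Competitive Solution

In this section we prove Theorem 2 from the following lemma, whose proof occupies Section 5. Think of $H_v$ as the number of spare servers that a hidden solution sends out of the subtree of $v$, and of $s_v$ as a known bound on the supply at $v$ itself.

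**Lemma 7 (Routing).** *There is a number $1\le\Lambda\lesssim1$, depending only on $n,k,\Delta$ and the tree, with the following property. Let $H_v\in\{0,\dots,k\}$ be hidden processes and let $s_v\ge0$ be observable, with $H_{\rm root}=0$ and $H_v\le s_v+\sum_{x\prec v}H_x$. Let $\Gamma\ge4$ and $0<\xi\le1$, with $\Gamma,1/\xi\lesssim1$.*

*Then one can maintain online a vector $Z$ with $Z_{\rm root}=0$ and $\mathbb E\,\mathrm{move}(Z)\lesssim\mathbb E\,\mathrm{move}(H)$, such that at all times, for every node $v$ and integer $U\ge0$,*

$$\sum_{x\prec v}Z_x-Z_v\ \ge\ \frac1\Lambda\sum_{x\prec v}\sum_{z=1}^U\min\big(1,\Gamma\Pr\nolimits_t[H_x\ge z]\big)-\xi U-\Lambda s_v.\tag{3}$$

It is essential that $\Lambda$ does not depend on $\Gamma$ or $\xi$. We set
$$\zeta=\frac1{12h},\qquad\alpha=\frac\zeta{2\Lambda},\qquad\Gamma=\frac{24\Lambda}\alpha,\qquad\delta=\frac1\Gamma,\qquad\xi=\delta^2.$$
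For a node $v$ of level $\ell$, let $q_v=1/4+3\zeta\ell$.

**Algorithm.** At each time $t$:

1. Update the lists of Lemma 6. The list of the root is the single number $k$.
2. Let $m_v$ and $b_v$ be the least values at which the empirical distribution function of $v$ reaches $q_v-2\zeta$ and $2\delta$, respectively. Put $w_v=m_v-b_v\ge0$.
3. Let $\hat F_v$ be $m_v$ minus $1/q_v$ times the average of $\min((m_v-a)^+,w_v)$ over the entries $a$ of the list.
4. Let $D_v=m_v-r_t(v)-\sum_{x\prec v}m_x$. Update the vector $Z$ of Lemma 7, applied to $H_v=(m_v-N_v)^+$ and $s_v=D_v^+$.
5. Output $X_v=\hat F_v-\alpha Z_v$.

Lemma 7 applies because feasibility of $N$ gives

$$m_v-N_v\le D_v+\sum_{x\prec v}H_x.\tag{4}$$

*Proof.* (Theorem 2)

**Bounding the Cost:** Each of $m_v$, $b_v$ and $\hat F_v$ changes by at most a constant times the largest change in the list of $v$. Moreover, $|\partial H_v|\le|\partial m_v|+|\partial N_v|$. Lemmas 6 and 7 and the subadditivity of $G$ give $\mathbb E\,\mathrm{move}(X)\lesssim\mathbb E\,\mathrm{move}(N)$.

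**Feasibility:** Clearly $X_{\rm root}=k$. As $\xi\le\min(\zeta,\delta)$, every node satisfies

$$\begin{aligned}\Pr\nolimits_t[N_v<m_v]&\le q_v-\zeta,&\qquad\Pr\nolimits_t[N_v\le m_v]&\ge q_v-3\zeta,\\ \Pr\nolimits_t[N_v<b_v]&\le3\delta,&\Pr\nolimits_t[N_v\le b_v]&\ge\delta.\end{aligned}\tag{5}$$

Let $F_v=m_v-\mathbb E_t\min(H_v,w_v)/q_v$. The expectation here equals $\sum_{z=b_v}^{m_v-1}\Pr_t[N_v\le z]$, so $|\hat F_v-F_v|\le4\xi w_v$.

Fix $v$. All sums over $x$ below range over its children, which have $q_x=q':=q_v-3\zeta\ge1/4$. Define
$$U=|D_v|+w_v+\sum_xw_x,\qquad M=\sum_x\mathbb E_t\min(H_x,w_x),\qquad R=\sum_x\mathbb E_t\min((H_x-w_x)^+,U).$$
Here $M$ measures the common savings of the children and $R$ their truncated rare savings. The variable $Y=\sum_x\min(H_x,w_x+U)$ has conditional mean $M+R$, and $Y\ge\min(\sum_xH_x,U)$.

We first claim that

$$F_v-r_t(v)-\sum_xF_x\ =\ D_v-\frac{\mathbb E_t\min(H_v,w_v)}{q_v}+\frac M{q'}\ \ge\ \zeta D_v^+-4R.\tag{6}$$

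There are two cases.

- If $D_v\ge0$, then (4) gives $\min(H_v,w_v)\le D_v\mathbf 1[N_v<m_v]+Y$. By (5), $\mathbb E_t\min(H_v,w_v)\le(q_v-\zeta)D_v+M+R$. Dividing by $q_v$ gives (6).
- If $D_v<0$, then (4) gives $\min(H_v,w_v)+|D_v|\mathbf 1[N_v\le m_v]\le Y$. By (5), $\mathbb E_t\min(H_v,w_v)+q'|D_v|\le M+R$. Dividing by $q'$ gives (6).

Next, let $W=\sum_x\sum_{z=1}^{2U}\min(1,\Gamma\Pr_t[H_x\ge z])$. We bound $W$ from below in three ways, using (5) each time.

- For $w_x<z\le w_x+U$ we have $\Pr_t[H_x\ge z]\le3\delta$. Hence $W\ge\Gamma R/3$.
- For $1\le z\le w_x$ we have $\Pr_t[H_x\ge z]\ge\delta$. Hence $W\ge\sum_xw_x$.
- If $N_v\le b_v$, then (4) gives $\sum_x\min(H_x,U)\ge w_v-D_v$. Hence $W\ge\delta(w_v-D_v)$.

The last two bounds give $W\ge\delta(U/2-D_v^+)$. Averaging with the first,
$$W\ge\Gamma R/6+\delta U/4-\delta D_v^+/2.$$
Now combine (6) with (3), applied to $2U$:
$$\begin{aligned}X_v-r_t(v)-\sum_xX_x&\ge\zeta D_v^+-4R-4\xi U+\alpha\left(\frac W\Lambda-2\xi U-\Lambda D_v^+\right)\\&\ge\left(\zeta-\alpha\Lambda-\frac{\alpha\delta}{2\Lambda}\right)D_v^++\left(\frac{\alpha\Gamma}{6\Lambda}-4\right)R+\left(\frac{\alpha\delta}{4\Lambda}-6\xi\right)U.\end{aligned}$$
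By the choice of parameters, the first coefficient is positive and the other two are zero. So (2) holds. □

## 5 Routing Spare Servers Online

We now prove Lemma 7. Give every node $v$ one more child $v^\circ$, called its *source*, one level below $v$. Set
$$H_{v^\circ}=\Big(H_v-\sum_{x}H_x\Big)^+\le s_v,$$
where the sum is over the original children. This at most triples $\mathrm{move}(H)$. In this section children include sources, so $H_v\le\sum_{x\prec v}H_x$ at every original node. The enlarged tree has $n'\le2nh$ nodes.

Sections 5.1 and 5.2 construct a hidden fractional selection as a function of $H(t)$. Section 5.3 samples it. For a fixed time step and a non-root node $v$, let $C_v$ be the sum of $G_u(|\partial H_u|)$ over the subtree of $v$, including $v$. The sum of $C_v$ over all nodes and steps is $\lesssim\mathrm{move}(H)$.

### 5.1 Price Classes

Define prices $\sigma_j=2n'\beta^{h-j}$ for $0\le j\le J$, where $J=O(L^2)$ is the first index with $\sigma_J\le1/k$. Let $\rho_{v,j}$ be the positive solution of $G_v(\rho)=\sigma_j\rho$. This is the size at which a shipment across the edge above $v$ costs $\sigma_j$ per server. These sizes lie between $2^{-O(L)}$ and $2^{O(L)}$, with $\rho_{v,0}\le1/(2n')$ and $\rho_{v,J}\ge k$. The monotonicity properties of $G$ give, for $x\prec v$,

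$$\beta\rho_{v,j}\le\rho_{v,j+1}\le2\rho_{v,j},\qquad\rho_{x,j}\le\rho_{v,j}\le2\rho_{x,j},\qquad\sigma_j\min(f,\rho_{v,j})\le G_v(f).\tag{7}$$

For non-root nodes, define from the bottom up

$$P_{v,j}=\sum_{x\prec v}A_{x,j},\qquad A_{v,j}=\max\Big\{\min(H_v,\,P_{v,j}+\rho_{v,j}),\ \max_{i\le j}(P_{v,i}-\rho_{v,i})\Big\}.\tag{8}$$

Informally, $A_{v,j}$ counts the spare servers whose price exceeds $\sigma_j$. It follows $H_v$, but only within distance $\rho_{v,j}$ of the children's total. Thus one cheap change of $H_v$ cannot create or destroy a large expensive class.

We omit the subscript $v$ when it is clear. By induction, $A_j$ is nonnegative and nondecreasing in $j$, and $A_0\le1/2$. Also,

$$|A_j-P_j|\le\rho_j,\qquad A_j\ge\min(H_v,\rho_j),\qquad A_j<H_v\ \Longrightarrow\ A_j=P_j+\rho_j.\tag{9}$$

For $j<J$, the *amount* of class $(v,j)$ is $a_{v,j}=A_{v,j+1}-A_{v,j}$. The class is *alive* if its amount is positive.

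**Observation 8.** *For every non-root node $v$ and every $j$, we have $\sigma_j|\partial A_{v,j}|\le2C_v$.*

*Proof.* Use induction. First change the $P_i$ in (8). This moves $A_j$ by at most $\max_{i\le j}|\partial P_i|\le2\sum_{x\prec v}C_x/\sigma_j$. Then change $H_v$. By (9) and (7), this moves $A_j$ by at most $\min(|\partial H_v|,2\rho_j)\le2G_v(|\partial H_v|)/\sigma_j$. □

Let $\theta=1/(2hJL)$ and $S_{v,j}=\theta^2\rho_{v,j}$. Note that $\theta\le\beta-1$ and $(1+\theta J)^h\le2$.

We next specify how an alive class $(v,j)$ at an original node draws on the classes of the children. Lay these out on a line, with class $i$ occupying $(P_i,P_{i+1}]$. Let $e=\mathrm{clip}(H_v;A_j,A_{j+1})$. Let $\nu$ be the sum of three measures:

- density $1$ on the *lower interval* $(A_j,e]$;
- density $1$ on the *upper interval* $(e+\rho_j,A_{j+1}+\rho_j]$;
- density $\theta$ on the *padding interval* $(P_j,P_j+\theta\rho_j]$.

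For $x\prec v$ and $i<J$, with $0/0=0$, put
$$\mu_{v,j}(x,i)=\nu\big((P_i,P_{i+1}]\big)\cdot\frac{a_{x,i}}{P_{i+1}-P_i}.$$
The padding ensures that even a tiny class draws on a mass of at least $S_{v,j}$.

**Lemma 9.** *The vectors $\mu_{v,j}$ have the following properties.*

*(a) $\|\mu_{v,j}\|_1=a_{v,j}+S_{v,j}$. All of the mass is on alive classes $(x,i)$ with $\sigma_j/6<\sigma_i\le\sigma_j$. At most $3\rho_{v,j}$ of it has $i>j$.*

*(b) $\sum_j\mu_{v,j}(x,i)\le(1+\theta J)a_{x,i}$, where the sum is over the alive classes of $v$.*

*(c) If $(v,j)$ is alive before and after a step, then $\sigma_j\|\partial\mu_{v,j}\|_1\lesssim C_v$.*

*Proof.* (a) Let $Y=\max\{P_{j+1},\min(H_v,P_{j+1}+\rho_{j+1})\}$. We claim that $\nu$ is concentrated on $(P_j,Y]$. Since the class is alive, at least one of the following holds.

- *The lower interval is nonempty.* Then $A_j<H_v$, so $A_j=P_j+\rho_j$. The padding and lower intervals both lie in $(P_j,e]$, and $e=\min(H_v,A_{j+1})\le Y$.
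- *The upper interval is nonempty.* Then $A_{j+1}>\max(A_j,H_v)$, so (8) forces $A_{j+1}=P_{j+1}-\rho_{j+1}$. As $A_j\ge P_j-\rho_j$, the upper interval lies in $(P_j,P_{j+1}]$. The padding interval lies there too, because $P_{j+1}-P_j>\rho_{j+1}-\rho_j\ge\theta\rho_j$.

This proves the claim. Since $P_J\ge\sum_xH_x\ge H_v$, we have $Y\le P_J$. So $\mu_{v,j}$ has the same total mass as $\nu$. The mass above $P_{j+1}$ is at most $(1+\theta)\rho_{j+1}\le3\rho_j$.

Suppose now that $\sigma_i\le\sigma_j/6$. By (7), $\rho_{x,i}\ge3\rho_{x,j+1}$, and hence $\rho_{x,i}-\rho_{x,j+1}\ge\rho_{v,j+1}$. By (8) and (9), every child then satisfies
$$A_{x,i}-A_{x,j+1}\ge\min\big((H_x-A_{x,j+1})^+,\ \rho_{v,j+1}\big).$$
Summing over the children gives $P_i-P_{j+1}\ge\min((H_v-P_{j+1})^+,\rho_{j+1})$. That is, $P_i\ge Y$, so class $i$ receives no mass.

(b) Nonempty lower intervals lie below $H_v$, and nonempty upper intervals lie above it. Lower intervals of different classes are disjoint. So are upper intervals, because both $A_j$ and $\rho_j$ are nondecreasing. Including the padding, the total density is at most $1+\theta J$.

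(c) The lower and upper intervals together form $(A_j,A_{j+1}+\rho_j]$ with the gap $(e,e+\rho_j]$ removed. So the density of $\nu$ changes in $L_1$ norm by
$$O\big(|\partial A_j|+|\partial A_{j+1}|+|\partial P_j|+\min(|\partial H_v|,\rho_j)\big)=O(C_v/\sigma_j),$$
using Observation 8 and (7).

For each $i$ allowed by (a), Observation 8 also bounds $|\partial P_i|$, $|\partial P_{i+1}|$ and $\sum_x|\partial a_{x,i}|$ by $O(C_v/\sigma_j)$. As the density is at most $2$, the mass $\nu((P_i,P_{i+1}])$ changes by $O(C_v/\sigma_j)$. If this mass is zero before or after the step, we have bounded $\sum_x|\partial\mu_{v,j}(x,i)|$. Otherwise the proportions among the children may also change. The mass is at most $2(P_{i+1}-P_i)$, so by (1) this adds at most $4\sum_x|\partial a_{x,i}|$. Summing over $i$ proves (c). □

### 5.2 The Forest of Bundles

A *bundle* $(v,j,S)$ has a class $(v,j)$ and a size $0<S\le S_{v,j}$. Its cost is $G_v(S)\ge1$. We build a fixed choice forest whose options are labeled by bundles. The same label may occur in many places.

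- For each original non-root node $v$, each $j<J$, and each integer $i\ge0$ with $\tau=2^iS_{v,j}\le k$, there is a *group* $(v,j,\tau)$ of $2^i$ roots. Each has the single option $(v,j,S_{v,j})$.
- A bundle at a source has no children.
- Consider any other bundle $(v,j,S)$. All children $x$ of $v$ have the same value $S_{x,j}$. If $S\le S_{x,j}$, the bundle has one child choice, of size $S$. Otherwise it *splits* into two child choices, of size $S/2$ each. A child choice of size $S'$ has the options $(x,i,S')$ for all $x\prec v$ and $j\le i<J$.

By (7), all these options are legal bundles.

**Claim 10.** *The forest is tame.*

*Proof.* A path contains at most $h$ choices, and a choice has at most $(n+1)J$ options.

Consider a choice $c$ of size $S$, and let $j$ be the least class index among its options. Then $\sigma_jS\le\omega(c)$ by (7). At any level, the bundles picked below $c$ have total size at most $S$. If no split has occurred, there is at most one such bundle, of cost at most $\omega(c)$. Otherwise each of them got its size $S'$ from a split of a bundle with some class index $j'\ge j$. Thus $S_{u,j'}/2<S'\le S_{u,j'}$ for a node $u$ at or above its level. Its cost is at most
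$$G_u(\rho_{u,j'})=\sigma_{j'}\rho_{u,j'}\le2\sigma_jS'/\theta^2.$$
So the total cost in the subtree of $c$ is at most $2h\,\omega(c)/\theta^2$. Finally, there are $2^{O(L)}$ roots, each of cost $2^{O(L)}$. □

We define the hidden fractional selection $y$ as follows. Each root of the group $(v,j,\tau)$ receives
$$y_c=\mathrm{clip}(a_{v,j}/\tau-1;\,0,1).$$
A child choice of a bundle of an alive class $(v,j)$ divides its value among its options in proportion to $\mu_{v,j}$. Only bundles of alive classes receive a positive value.

The *volume* of a set of options is the sum of their sizes weighted by $y$. The root options of class $(v,j)$ have volume
$$\sum_\tau(\min(a_{v,j},2\tau)-\tau)^+\le a_{v,j}.$$
Applying Lemma 9(a) and (b) one level at a time, and using $(1+\theta J)^h\le2$, gives the following.

**Observation 11.** *Fix $v$. Place a volume of at most $a_{v,j}+S_{v,j}$ on each alive class $(v,j)$, and pass it down according to the vectors $\mu$. Then every class $(u,i)$ strictly below $v$ receives a volume of at most $2a_{u,i}$.*

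We can now bound the movement of the hidden selection.

**Lemma 12.** *In every step, $\sum_o\omega(o)|\partial y_o|\lesssim\sum_vC_v$.*

*Proof.* **Counting Bundles:** By Observation 11, the total volume of class $(v,j)$ is at most $2ha_{v,j}$. Call a bundle of this class *small* if its size is less than $S_{v,j}/2$. The bundles that are not small have total $y$-value at most $4ha_{v,j}/S_{v,j}$.

A small bundle does not split. A bundle that is not small has at most two child choices, and these can produce a small bundle only by increasing the class index. By Lemma 9(a), the total value of the small bundles newly produced from the bundles at $v$ is at most
$$\sum_j2\cdot\frac{4ha_{v,j}}{S_{v,j}}\cdot\frac{3\rho_{v,j}}{a_{v,j}+S_{v,j}}\le\frac{24hJ}{\theta^2}.$$
Summing over ancestors, the small bundles at any node have total value $\lesssim1$. Hence, for an alive class at an original node,

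$$\sum_{o\text{ of class }(v,j)}y_o\ \lesssim\ \frac{a_{v,j}+S_{v,j}}{S_{v,j}}=\frac{\|\mu_{v,j}\|_1}{S_{v,j}}.\tag{10}$$

**Bounding the Change:** Let $y,y'$ be the values before and after the step, and let $p^c$ be the vector of proportions at a choice $c$. For an option $o$ of $c$,
$$|\partial y_o|\le|\partial y_c|\,p^*_o+\min(y_c,y'_c)\,|\partial p^c_o|.$$
Here $p^*$ is the vector of proportions at the time when $c$ has the larger value. If both values are zero, take any probability vector. The last term is read as zero when the minimum is zero.

Unroll this inequality from the roots. Each root term, and each term of the second kind, spreads over its subtree as a multiple of a fractional selection. A fractional selection is an average of selections, so tameness gives
$$\sum_o\omega(o)|\partial y_o|\lesssim\sum_{\text{roots }c}\omega(c)|\partial y_c|+\sum_{\text{other }c}\omega(c)\min(y_c,y_c')\|\partial p^c\|_1.$$

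The roots of class $(v,j)$, and the child choices of bundles of this class, each cost at most $G_v(\rho_{v,j})=\sigma_jS_{v,j}/\theta^2$. So each of the $O(L)$ groups of the class contributes at most $\sigma_j|\partial a_{v,j}|/\theta^2$, which is $\lesssim C_v$ by Observation 8. The child choices contribute only if the class is alive at both times. By (10) and (1), they then contribute $\lesssim\sigma_j\|\partial\mu_{v,j}\|_1$, which is $\lesssim C_v$ by Lemma 9(c). Summing over the classes proves the lemma. □

### 5.3 Sampling the Bundles

*Proof.* (Lemma 7) Apply Lemma 5 to $y$ with the given $\Gamma$, with $\varepsilon=1$, and with $\eta=\xi/n$. Consider a tuple of $\gamma$ selections. Let $Z_v$ be the total size of the picked bundles at $v$, averaged over the tuple. Let $I_v$ be the same average for the picked root options at the children of $v$. Every bundle at an original node passes on its entire size, so

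$$\sum_{x\prec v,\ x\ne v^\circ}Z_x-Z_v=I_v-Z_{v^\circ}.\tag{11}$$

Also $Z_{\rm root}=0$. We bound the two terms on the right for independent samples from $Q=Q_t$, and then define the good tuples.

**Load on a Source:** Fix $v$, and call the total size of the picked bundles at $v^\circ$ the *load*. Let $B$ be the maximum, over options $o$ that can be picked under $Q$, of the expected load in the subtree of $o$ given that $o$ is picked. We claim that $B\le4s_v$.

Any such $o$ has $\bar y_o>0$ by Lemma 5(b). If $o$ is at $v^\circ$, then its class $(v^\circ,j)$ is alive with positive posterior probability. On that event its size is at most $\rho_{v^\circ,j}<H_{v^\circ}\le s_v$, and $s_v$ is observable.

For any other $o$, use Observation 11 and $\sum_ia_{v^\circ,i}\le s_v$. In every outcome, the volume at $v^\circ$ below $o$ is at most $2s_vy_o$. The same therefore holds with $\bar y$ in place of $y$. Applying Lemma 5(b) to the children of $o$ proves the claim.

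The same argument applies to a whole group $(u,j,\tau)$. Its roots have a common value $y_c$, which is positive only when $\tau<a_{u,j}$. So the group has expected load at most $4s_v$, however large $\Gamma$ is. Only $O(hJL)$ groups lie at ancestors of $v^\circ$. Hence the expected load $m$ of one selection is $O(hJL)\,s_v$.

If $B=0$, the load is zero. Otherwise put $\kappa_0=1/(4hB)$ and $\kappa_{i+1}=\kappa_i(1+\kappa_iB)$, so that $\kappa_i\le2\kappa_0$ for $i\le h$. The load $V$ in a subtree with at most $i$ remaining layers of choices satisfies
$$\mathbb E_Q\,e^{\kappa_0V}\le e^{\kappa_i\mathbb E_QV}.$$
This follows by induction. At an option the bounds for its independent children multiply. At a choice we average the inequality $e^{\kappa_ia}\le1+\kappa_{i+1}a$, valid for $0\le a\le B$, over its options. An inactive root counts as an option of load zero.

By Markov's inequality, except with probability $e^{-\gamma}$,

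$$Z_{v^\circ}\le2m+4hB.\tag{12}$$

The right side is $O(hJL)\,s_v$.

**Delivery to a Node:** Fix $v$ and an integer $1\le U\le k$. For an original child $x$, let $e_x$ be the expected total size, under $Q$, of the picked root options at $x$ whose size is at most $U$.

Take an integer $1\le z\le U$, and let $j^*$ be the first index with $\rho_{x,j^*}\ge z$. For each $j<j^*$ we have $S_{x,j}\le z/(4J)$. So there is a group $(x,j,\tau_j)$ with $z/(8J)<\tau_j\le z/(4J)$.

If $H_x\ge z$, then $A_{x,j^*}-A_{x,0}\ge z/2$ by (9). Some $j<j^*$ then has $a_{x,j}\ge z/(2J)$, and the roots of its group have value $1$. Therefore the posterior root values of these groups, one per group, sum to at least $\Pr_t[H_x\ge z]$. By Lemma 5(a),
$$e_x\ge\frac z{16J}\min\big(1,\Gamma\Pr\nolimits_t[H_x\ge z]\big)-\eta U.$$
Move $\eta U$ to the left, divide by $z$, and sum over $z$ and $x$. As $\sum_{z\le k}1/z\le L$, we obtain

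$$\sum_xe_x\ge\frac1{16JL}\sum_x\sum_{z=1}^U\min\big(1,\Gamma\Pr\nolimits_t[H_x\ge z]\big)-\xi U.\tag{13}$$

Except with probability $e^{-\gamma\xi/8}$, we also have

$$I_v\ge\frac12\sum_xe_x-\frac{\xi U}2.\tag{14}$$

Indeed, this is trivial if $\sum_xe_x\le\xi U$. Otherwise it follows from the Chernoff bound, since roots are activated independently and each counted size is at most $U$.

**Good Tuples:** Call a tuple good for $Q$ if (12) and (14) hold for all $v$ and all $1\le U\le k$. This definition depends only on $Q$. The failure probability is at most $2^{O(L)}e^{-\gamma\xi/8}$, which is below $2^{-\lambda}/\gamma$ for some $\gamma\lesssim1$. So Lemma 5(c) maintains a good tuple at all times.

Inequalities (11)–(14) now give (3) for $1\le U\le k$, with $\Lambda=O(hJL)$ independent of $\Gamma$ and $\xi$. The case $U=0$ follows from $I_v\ge0$. The case $U>k$ follows from the case $U=k$, since $H_x\le k$.

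Finally, $|\partial Z_v|$ is at most the total size of the bundles at $v$ that enter or leave one of the selections. By subadditivity, $\mathrm{move}(Z)$ is at most the total distance moved by the selections. Lemmas 5(c) and 12 give $\mathbb E\,\mathrm{move}(Z)\lesssim\mathbb E\,\mathrm{move}(H)$. □

## 6 Concluding Remarks

The aspect ratio enters our bound through the height of the tree, the number of price classes, and the repair step in Lemma 5. We do not know whether the dependence on $\Delta$, or on $n$, is necessary. For linear costs neither is [17]. It would also be interesting to find a polynomial-time algorithm, and to allow different links of a network to have unrelated cost functions.
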